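# A Short Proof of the $(2+\epsilon)$-Approximation for 2-Stage Stochastic Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shmoys and Sozio studied the problem of scheduling a maximum-weight set of jobs within time windows on one machine, when each job can be deferred for a fixed profit before the random input is revealed. They obtained a $(2+\epsilon)$-approximation algorithm for explicitly listed scenarios. They obtained the same guarantee with high probability for a distribution accessible only through samples, provided that second-stage profits exceed first-stage profits by at most a known, polynomially bounded factor.

We give a short proof of both results that uses no linear programming. If the deferral decisions are placed after the scheduling decisions of all scenarios, then the 2-stage problem has the same ordering property that yields the factor 2 in the deterministic case. One double count then proves the guarantee. This count tolerates small errors, so it also covers the polynomial-time implementation and the use of samples. The only result that we use without proof is Hoeffding's inequality.

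## 1 Introduction

Suppose that the owner of a machine has $n$ potential jobs. Today, she may pass any of them to another provider for a known profit. Tomorrow, a random scenario determines which jobs are active, along with their time windows, lengths and profits, and she schedules some of the jobs that she kept. She wants to maximize her expected total profit. This is the maximization version of the *2-stage stochastic* $1|r_j|\sum w_jU_j$. Shmoys and Sozio [8] proved that it has a $(2+\epsilon)$-approximation algorithm, that is, a polynomial-time algorithm that earns at least a $1/(2+\epsilon)$ fraction of the optimum. This matches the guarantee that Bar-Noy, Bar-Yehuda, Freund, Naor, and Schieber [2] and Berman and DasGupta [3] had obtained for the deterministic problem.

Two ways of presenting the distribution are relevant here. In the *polynomial scenario model*, used by Dye, Stougie, and Tomasgard [5], the input lists the scenarios and their probabilities. In the *black box model* of Gupta, Pál, Ravi, and Sinha [6], the algorithm can only draw independent samples. Shmoys and Swamy [9] and Charikar, Chekuri, and Pál [4] developed general methods for minimization problems in the latter model. The result of [8] holds in both models. In the black box model, it holds with high probability, and the number of samples depends on a bound $\lambda$ on the ratio of second-stage to first-stage profits.

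The proof in [8], which is the only one we know of, is by linear programming duality. It builds a dual solution in each scenario, combines these, and repairs the dual constraints that remain violated. It then pays for the dual solution with separate charging arguments for deferred and retained jobs. For the black box model, it revisits both feasibility and charging with error terms. Its algorithm is pseudopolynomial, and the conversion to polynomial time is quoted from [2].

Our proof rests on two observations. First, order all possible decisions so that the ways of running a job come first, by end time, and the deferrals come last. Then a feasible solution contains at most two of the later decisions that conflict with any given one (Lemma 1). A single chain of inequalities, which makes no distinction between the two stages, now gives the factor 2 (Lemma 2). Second, this chain leaves the algorithm free to take or skip a decision of small marginal value. Sampling errors fit within this freedom. Thus, with high probability, the black box algorithm is simply a valid run of the same algorithm on the true distribution, and it needs no performance analysis of its own.

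The algorithmic ingredients are known. The two-pass procedure for an ordered conflict graph, and its local ratio analysis, are due to Akcoglu, Aspnes, DasGupta, and Kao [1], who abstracted them from [2, 3] and noted the ordering property for deterministic interval selection; see also Ye and Borodin [10]. Lemma 2 is their argument, written as a double count and with a tolerance added. Skipping intervals of small marginal value to achieve polynomial time comes from [2, 3]. The deferring rule that results has the same form as that of [8]. Our contribution is the two observations above, and we prove all of these ingredients in full. We do not discuss the hardness result of [8], which concerns a different 2-stage model.

## 2 A packing formulation of the 2-stage model

We largely keep the notation of [8], where jobs are called *activities*. Deferring activity $j\in\{1,\dots,n\}$ earns $p_j^{\mathrm I}$. There is a finite set $\mathcal S$ of scenarios, and $S\in\mathcal S$ has probability $q(S)>0$. In scenario $S$, activity $j$ has a finite, possibly empty, set $A_j(S)$ of *instances*. An instance $I\in A_j(S)$ occupies the interval $(s(I),e(I)]$, where $s(I)<e(I)$ are integers, and earns $p_j^{\mathrm{II}}(I,S)$. All profits are nonnegative rationals. Once $S$ is revealed, we choose instances with disjoint intervals: at most one for each retained activity, and none for a deferred activity.

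A scenario is encoded as a list of *windows*. A window consists of an activity, a profit $p$, and integers $a$, $b$ and $\ell\ge1$. It gives that activity an instance $(s,s+\ell]$ of profit $p$ for each integer $s$ with $a\le s\le b-\ell$. One window per active job gives $1|r_j|\sum w_jU_j$. (Integer start times lose nothing, since all start times can be rounded down.) Windows with $b=a+\ell$ give arbitrary explicit lists of instances. Instances that come from different windows or scenarios are regarded as distinct.

An *option* is either an instance in some scenario or the deferral $d_j$ of some activity $j$. Its weight is its contribution to the expected profit:
$$w(d_j)=p_j^{\mathrm I},\qquad w(I)=q(S)\,p_j^{\mathrm{II}}(I,S)\quad\text{for } I\in A_j(S).$$
For each activity $j$, scenario $S$ and time $t$, let
$$C(j,S)=\{d_j\}\cup A_j(S),\qquad T(t,S)=\{\text{instances in } S \text{ whose interval contains } t\}.$$
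Two distinct options *conflict* if one of these sets contains both. A feasible 2-stage solution, or *solution* for short, is precisely a conflict-free set $Y$ of options. Its expected profit is $w(Y)=\sum_{y\in Y}w(y)$.

Order the instances by end time, breaking ties by scenario and then by the position of the window in its list. Put the deferrals after all of the instances. Let $\Gamma(x)$ consist of the option $x$ and all later options that conflict with it.

**Lemma 1.** *For every solution $O$ and every option $x$, we have $|O\cap\Gamma(x)|\le2$.*

*Proof.* Deferrals come last and do not conflict with each other, so $\Gamma(d_j)=\{d_j\}$. If $x\in A_j(S)$, then
$$\Gamma(x)\subseteq C(j,S)\cup T(e(x),S),\tag{1}$$
because an interval that meets $x$ and ends no earlier than $x$ contains $e(x)$. A solution has at most one member in each of these two sets. ∎

## 3 A proof for the polynomial scenario model

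We first describe the algorithm on the set of all options, ignoring its running time. It has a tolerance $\eta\in[0,1)$, and it maintains a *value* $v(x)$ for each option $x$. Informally, this is the weight of $x$ less the cost of the earlier options that $x$ would displace.

**Algorithm 1.**

1. Set $v\leftarrow w$ and $X\leftarrow\emptyset$.
2. *Forward pass.* For each option $x$ in order:
   - Decide whether to *push* $x$. It must be pushed if $v(x)>\eta w(x)$, and it must not be pushed if $v(x)<0$. Otherwise, either choice is allowed.
   - If $x$ is pushed, set $\delta(x)\leftarrow v(x)$ and subtract $\delta(x)$ from $v(y)$ for every $y\in\Gamma(x)$.
3. *Backward pass.* For each pushed option $x$ in reverse order, add $x$ to $X$ if $X\cap\Gamma(x)=\emptyset$.

**Lemma 2.** *Every run of Algorithm 1 produces a solution $X$ such that $(1-\eta)\,w(O)\le2\,w(X)$ for all solutions $O$.*

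*Proof.* The backward pass ensures that $X$ is conflict-free and that it meets $\Gamma(x)$ for every pushed $x$. The value of an option does not change after its turn in the forward pass. Hence the final values satisfy $v\le\eta w$ everywhere, and $v=0$ on pushed options, in particular on $X$. Adding up the subtractions gives, for any set $Y$ of options,
$$w(Y)-v(Y)=\sum_{x\text{ pushed}}\delta(x)\,|Y\cap\Gamma(x)|.$$
Apply this to $O$ and to $X$. Since $\delta\ge0$, Lemma 1 yields
$$(1-\eta)\,w(O)\;\le\;w(O)-v(O)\;\le\;2\sum_{x\text{ pushed}}\delta(x)\;\le\;2\bigl(w(X)-v(X)\bigr)\;=\;2\,w(X).\tag{2}$$
∎

This completes the performance analysis for both models. It remains to carry out a run efficiently.

From now on, we push an instance only when we must. The value of an instance in $S$ is affected only by instances in $S$, and the common factor $q(S)$ has no effect on which of them are pushed. We can therefore run the forward pass on the instances in $S$ alone, using the profits $p_j^{\mathrm{II}}(I,S)$ as weights. Call this the *sweep* of $S$, and let $u_j(S)$ be the sum of $\delta$ over the instances of activity $j$ that the sweep pushes. When the full forward pass reaches $d_j$, the value of $d_j$ is
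$$g_j=p_j^{\mathrm I}-\sum_{S\in\mathcal S}q(S)\,u_j(S).\tag{3}$$

The backward pass accepts every pushed deferral. Its decisions in scenario $S$ then depend only on these deferrals and on the sweep of $S$. So a run splits into two stages:

- **Stage I.** Defer every $j$ with $g_j>\eta p_j^{\mathrm I}$ and no $j$ with $g_j<0$. Decide the others arbitrarily.
- **Stage II.** Sweep the realized scenario. Scan its pushed instances in reverse order, and schedule each one that conflicts neither with a chosen deferral nor with an instance already scheduled.

A window may contain exponentially many instances, but a sweep needs to examine only a few of them.

**Lemma 3.** *For $\eta>0$, the sweep of $S$ can be computed in time polynomial in $1/\eta$ and the encoding length of $S$. Moreover, $u_j(S)$ lies between $0$ and the largest profit of an instance in $A_j(S)$ (taken to be $0$ if there is none).*

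*Proof.* Just after an instance $x$ of activity $j$ is pushed, its value is $0$, and every $\delta$ generated so far by $j$ has been subtracted from it. These amounts therefore sum to at most the profit of $x$. Taking the last such $x$ proves the bound on $u_j(S)$. It also follows that the pushes from a window of profit $p$ have total $\delta$ at most $p$. Each of them has $\delta>\eta p$, so a scenario with $m$ windows has at most $m/\eta$ pushes.

We claim that a pushed instance either is the first in its window or starts at the end time of an instance pushed earlier. Suppose that $x=(s,s+\ell]$, of profit $p$, does neither. Let $x'=(s-1,s+\ell-1]$ be the preceding instance in its window, and consider any pushed $z$ with $x'\in\Gamma(z)$. By (1), either $z$ belongs to the same activity, or $x'$ contains $e(z)$. In the latter case $x$ also contains $e(z)$, since $e(z)$ is an integer other than $s$. In both cases $x\in\Gamma(z)$. Thus everything subtracted from $v(x')$ is also subtracted from $v(x)$. At the turn of $x$ we have $v(x)\le v(x')\le\eta p$, so $x$ is not pushed, which proves the claim.

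Hence it suffices to visit instances in order from a priority queue. Initially, the queue holds the first instance of each window. Whenever an instance $z$ is pushed, we add the at most $m$ instances that start at $e(z)$, omitting duplicates; all of them come after $z$. At most $m+m^2/\eta$ instances are visited, and the value of each is computed at its turn from the list of earlier pushes. Every $\delta$ is an integer combination of the profits in $S$ and lies between $0$ and the largest of them, so all numbers have polynomial length. ∎

**Theorem 1.** *In the polynomial scenario model, for every $\epsilon>0$, the maximization version of the 2-stage stochastic $1|r_j|\sum w_jU_j$ has a deterministic $(2+\epsilon)$-approximation algorithm that runs in time polynomial in the input size and $1/\epsilon$. If the instances are listed explicitly, it has a 2-approximation algorithm.*

*Proof.* Take $\eta=\epsilon/(2+\epsilon)$, so that $2/(1-\eta)=2+\epsilon$. Sweep every scenario, compute (3), defer the activities with $g_j>0$, and continue with Stage II. Lemma 2 gives the guarantee, and Lemma 3 gives the running time. For explicit lists, take $\eta=0$ and visit every instance. ∎

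## 4 A proof for the black box model

Now the distribution is available only through independent samples. As in [8], we assume that we are given $\lambda\ge1$ such that
$$p_j^{\mathrm{II}}(I,S)\le\lambda p_j^{\mathrm I}\qquad\text{for all } j,\ S\in\mathcal S,\ I\in A_j(S).\tag{4}$$
Stage II never uses the distribution, and Stage I only needs to distinguish $g_j>\eta p_j^{\mathrm I}$ from $g_j<0$. The following standard inequality shows that a sample average can do this.

**Lemma 4 (Hoeffding [7]).** *Let $\bar Z$ be the average of $N$ independent copies of a random variable $Z\in[0,B]$, where $B>0$. For every $t>0$, we have $\Pr\bigl[|\bar Z-E[Z]|>t\bigr]\le2\exp(-2Nt^2/B^2)$.*

Given $\epsilon>0$ and a failure probability $\gamma\in(0,1)$, let $\eta=\epsilon/(2+\epsilon)$ and
$$N=\left\lceil\frac{2\lambda^2}{\eta^2}\ln\frac{2n}{\gamma}\right\rceil.$$
For $\epsilon\le1$, this has the same order as the sample size in [8]. Draw scenarios $S_1,\dots,S_N$ and sweep each of them. Defer activity $j$ exactly when
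$$\hat g_j:=p_j^{\mathrm I}-\frac1N\sum_{i=1}^Nu_j(S_i)\;>\;\frac{\eta}{2}\,p_j^{\mathrm I}.\tag{5}$$
Stage II is unchanged.

**Theorem 2.** *In the black box model under assumption (4), for every $\epsilon>0$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$ over the samples, this algorithm yields a solution whose expected profit is at least $1/(2+\epsilon)$ times the optimum. Its running time is polynomial in $\lambda$, $1/\epsilon$, $\log(1/\gamma)$, the size of the first-stage data, and the maximum encoding length of a scenario.*

*Proof.* By Lemma 3 and (4), we have $0\le u_j(S)\le\lambda p_j^{\mathrm I}$. If $p_j^{\mathrm I}=0$, then $\hat g_j=g_j=0$. Otherwise, Lemma 4 gives
$$\Pr\left[|\hat g_j-g_j|>\tfrac{\eta}{2}\,p_j^{\mathrm I}\right]\le2\exp\left(-\frac{N\eta^2}{2\lambda^2}\right)\le\frac{\gamma}{n}.$$
So, with probability at least $1-\gamma$, we have $|\hat g_j-g_j|\le\frac\eta2p_j^{\mathrm I}$ for all $j$. In this event, rule (5) defers every $j$ with $g_j>\eta p_j^{\mathrm I}$ and no $j$ with $g_j<0$. The solution is therefore the output of a run of Algorithm 1 on the true distribution, and Lemma 2 gives the guarantee. The two stages perform $N+1$ sweeps in total, so Lemma 3 gives the running time. ∎

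*Remark.* As in [8], both theorems hold even against the optimum of the linear programming relaxation. Let $z\ge0$ be a vector on the options whose sum over each $C(j,S)$ and each $T(t,S)$ is at most 1. The proof of Lemma 1 shows that its sum over each $\Gamma(x)$ is at most 2. Hence (2) remains valid with $\sum_y z_yw(y)$ and $\sum_y z_yv(y)$ in place of $w(O)$ and $v(O)$.
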